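\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\title{The Possible Complexities of\\ Elementary Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\sat}[1]{\ensuremath{\mathsf{K}(#1)\text{-}\mathsf{SAT}}}
\newcommand{\cc}[1]{\ensuremath{\mathrm{#1}}}
\newcommand{\NP}{\cc{NP}}
\newcommand{\PSPACE}{\cc{PSPACE}}
\newcommand{\CORE}{\cc{coRE}}
\newcommand{\QBF}{\cc{QBF}}
\newcommand{\hvarphi}{\hat\varphi}
\newcommand{\redp}{\leq_m^{\mathrm p}}
\newcommand{\rednp}{\leq_m^{\mathrm{NP}}}
\newcommand{\eqp}{\equiv_m^{\mathrm p}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\Conf}{\mathsf{Conf}}
\newcommand{\Path}{\mathsf{path}}

\begin{document}

\maketitle

\begin{abstract}
A modal logic is elementary if its frames are defined by a first-order sentence. We determine which complexities the satisfiability problems of elementary uni-modal logics can have. A nontrivial set $S$ is polynomial-time many-one equivalent to such a problem if and only if $S$ is in \CORE\ and every set that many-one reduces to $S$ in nondeterministic polynomial time also does so in deterministic polynomial time. If in addition $S\times\QBF$ reduces to $S$, then the sentence can be chosen universal and free of equality. Thus there are logics of this ``simplest'' kind that are complete for \cc{EXP}, for \cc{coNEXP}, for \cc{EXPSPACE}, and for each higher exponential class. Up to polynomial-space reductions, they have every complexity in \CORE.
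\end{abstract}

\section{Introduction}

Ladner~\cite{Lad77} showed that satisfiability is \NP-complete for $\mathsf{S5}$ and \PSPACE-complete for $\mathsf{K}$ and $\mathsf{S4}$. Much later work has aimed at theorems that cover whole families of modal logics, see, e.g.,~\cite{Spa93,HS08,MO13,MOK15}. Hemaspaandra and Schnoor~\cite{HS11} name the goal of this program: a classification of the complexity of ``all'' modal logics, and in particular of the elementary ones, whose frames are defined by a first-order sentence.

They also found the top of this classification. Satisfiability for an elementary logic is always in \CORE, and it can be \CORE-complete even for a ``simplest'' logic: one with a single modality, defined by a universal sentence without equality. At the bottom, every consistent logic is \NP-hard. What lies in between? The known classifications suggest that the list of possibilities may be short. For consistent universal Horn sentences, for example, only \NP\ and \PSPACE\ occur~\cite{MOK15}.

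We determine the complete list for elementary uni-modal logics, up to polynomial-time many-one equivalence. Every modal satisfiability problem has a closure property that we call being \emph{\NP-closed}: nondeterministic polynomial-time reductions to it can be made deterministic. Together with membership in \CORE, this is the only restriction. For instance, some elementary logic is $\Sigma_2^p$-complete, but none is $\Pi_2^p$-complete unless the polynomial hierarchy collapses.

Most of the paper is concerned with the simplest logics. We show that the same characterization holds for them among the sets $S$ that can absorb a \PSPACE\ test, in the sense that $S\times\QBF$ reduces to $S$. This covers the complete sets of the usual classes from \PSPACE\ upwards. In this range, existential quantifiers and equality make no difference to the complexities that occur. The theorem of~\cite{HS11} is the case in which $S$ is \CORE-complete.

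The difficulty lies in the upper bounds. The usual way to make a modal logic hard is to let its models contain a grid, but then modal formulas can run arbitrary computations on that grid. We need frames that carry one fixed, unbounded computation, from which no modal formula can learn much more than its outcome. Section~\ref{sect:overview} explains how we obtain them.

\section{Preliminaries}

Modal formulas are built from variables and $\bot$ with $\neg$, $\wedge$, and a single operator $\Box$. The other connectives and $\Diamond$ are abbreviations. A \emph{frame} is a directed graph $(W,R)$ whose vertices are called worlds. If $xRy$, we say that $x$ \emph{sees} $y$, or that $y$ is a \emph{successor} of $x$. The set of successors of $x$ is $R(x)$, and $x$ is a \emph{dead end} if $R(x)=\emptyset$. A \emph{model} adds a propositional assignment for each world, and $\Box\chi$ holds at $x$ if $\chi$ holds throughout $R(x)$.

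We use the terminology of~\cite{HS08,HS11}. The \emph{frame language} is the first-order language with $R$ and equality, and the \emph{basic frame language} omits equality. First-order sentences carry a hat. For a fixed sentence $\hvarphi$ we study the following problem, in which frames may be infinite.

\medskip
\begin{tabular}{ll}
\textit{Problem:} & $\sat{\hvarphi}$\\
\textit{Input:} & A modal formula $\psi$\\
\textit{Question:} & Is $\psi$ true at some world of a model whose frame satisfies $\hvarphi$?
\end{tabular}
\medskip

\noindent By the standard translation into first-order logic, this problem is in \CORE~\cite{BRV01}. Universal sentences are preserved when worlds are deleted from a frame.

Decision problems are sets of binary words. A set is \emph{nontrivial} if neither it nor its complement is empty. We write $\redp$ and $\eqp$ for polynomial-time many-one reducibility and equivalence, and \QBF\ for the \PSPACE-complete set of true quantified Boolean formulas. Following~\cite{LLS75}, we write $X\rednp S$ if there are a polynomial $p$ and a polynomial-time function $f$ such that
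$$x\in X\quad\text{iff}\quad f(x,y)\in S\text{ for some $y$ with }|y|\leq p(|x|).$$

\begin{definition}
A set $S$ is \emph{\NP-closed} if $X\rednp S$ implies $X\redp S$ for every set $X$. It \emph{absorbs \PSPACE} if $S\times\QBF\redp S$.
\end{definition}

Both properties are invariant under $\eqp$. Every \PSPACE-hard set $S$ with $S\times S\redp S$ absorbs \PSPACE.

\section{Relation with previous work}

Hemaspaandra~\cite{Hem96} gave a universal sentence for which global satisfiability is undecidable. Hemaspaandra and Schnoor~\cite{HS11} obtained this for local satisfiability and without equality, and three variables suffice~\cite{MOK15}. On the decidable side, consistent universal Horn sentences give \NP-complete or \PSPACE-complete problems~\cite{HS08,MOK15}, and universal sentences that imply transitivity give problems in \cc{NEXP}~\cite{MO13}. These results locate particular families of logics. They do not say which complexities are possible outside those families.

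The closest recent result is Michaliszyn's theorem~\cite{Mic26} that one cannot decide whether a universal sentence without equality defines a decidable logic. He builds a domino system into the sentence. If the system has no tiling, the logic is decidable. If it has one, modal formulas have a full grid at their disposal and can encode any other domino system. His sentences store data on edges that lead to auxiliary worlds owned by other worlds, and so do ours. What is new here is an upper bound for the case in which the encoded computation is infinite. His theorem also follows from Theorem~\ref{theorem:technical} below and Rice's theorem.

We take two devices from~\cite{HS11}: symmetric edges as a substitute for equality, and an irreflexive world that is made to see an infinite part of the frame. The observation that only the last occurrences of formulas matter when successor sets are nested is familiar from logics of linear orders (see~\cite{BRV01}). Searching for an infinite path in polynomial space is standard in temporal logic~\cite{SC85}. For arbitrary first-order sentences we use a theorem of Craig and Vaught~\cite{CV58}, which strengthens one of Kleene. There we encode a language by forbidding the codes of its non-members, as Bodirsky and Grohe~\cite{BG08} do to obtain constraint satisfaction problems of arbitrary complexity.

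\section{Main Results}

\begin{theorem}\label{theorem:elementary}
For a nontrivial set $S$, the following are equivalent:
\begin{enumerate}
\item $S\eqp\sat\hvarphi$ for some sentence $\hvarphi$ over the frame language.
\item $S$ is in \CORE\ and is \NP-closed.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theorem:universal}
For a nontrivial set $S$ that absorbs \PSPACE, the following are equivalent:
\begin{enumerate}
\item $S\eqp\sat\hvarphi$ for some universal sentence $\hvarphi$ over the basic frame language.
\item $S$ is in \CORE\ and is \NP-closed.
\end{enumerate}
\end{theorem}

Theorem~\ref{theorem:universal} rests on the following result, which needs no closure assumption.

\begin{theorem}\label{theorem:technical}
For every $A\in\CORE$ there are a universal sentence $\hvarphi_A$ over the basic frame language and sets $B_0,B\in\PSPACE$ such that
\begin{enumerate}
\item $A\redp\sat{\hvarphi_A}$, and
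\item $\psi\in\sat{\hvarphi_A}$ if and only if $\psi\in B_0$, or $(\psi,w)\in B$ for some $w\in A$ with $|w|<|\psi|$.
\end{enumerate}
The sentence $\hvarphi_A$ can be computed from a machine that enumerates the complement of $A$.
\end{theorem}

In particular, each of $A$ and $\sat{\hvarphi_A}$ can be decided in polynomial space with queries of polynomial length to the other.

\begin{corollary}
\begin{enumerate}
\item Let $\PSPACE\subseteq\mathcal C\subseteq\CORE$, where the class $\mathcal C$ has a $\redp$-complete set and is closed under intersection and under $\rednp$. Then $\sat\hvarphi$ is $\mathcal C$-complete for some universal $\hvarphi$ over the basic frame language. This applies to $k$-\cc{EXP}, $k$-\cc{NEXP}, co-$k$-\cc{NEXP}, and $k$-\cc{EXPSPACE} for all $k\geq1$.
\item For each $k\geq 1$, some elementary logic has a $\Sigma^p_k$-complete satisfiability problem. None has a $\Pi^p_k$-complete one unless the polynomial hierarchy collapses.
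\end{enumerate}
\end{corollary}

\begin{proof}
A $\mathcal C$-complete set is \NP-closed and absorbs \PSPACE. A $\Sigma_k^p$-complete set is \NP-closed. If a $\Pi_k^p$-complete set is \NP-closed, then $\Sigma^p_{k+1}\subseteq\Pi^p_k$.\qed
\end{proof}

There is little room to simplify the sentences in Theorem~\ref{theorem:universal}. By~\cite{MOK15,MO13}, they cannot in general be Horn or imply transitivity. Their number of variables cannot be bounded either, since that would leave only finitely many logics. We leave open which of the sets that do not absorb \PSPACE\ are equivalent to universally defined logics.

\section{Proof of the main results}

We prove Theorem~\ref{theorem:elementary} in Sections~\ref{sect:closure} and~\ref{sect:arbitrary}, and then turn to universal sentences. Throughout, $\Path(\chi_1,\dots,\chi_m)$ abbreviates $\chi_1\wedge\Diamond(\chi_2\wedge\Diamond(\cdots\wedge\Diamond\chi_m))$.

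\subsection{A closure property of modal satisfiability}\label{sect:closure}

The following lemma, together with membership in \CORE, gives the implication from 1 to 2 in Theorems~\ref{theorem:elementary} and~\ref{theorem:universal}.

\begin{lemma}\label{lemma:closed}
For every class of frames, the set of formulas satisfiable in the class is \NP-closed.
\end{lemma}

\begin{proof}
Let $f$ and $p$ witness a $\rednp$-reduction from $X$. We may assume that $f$ always outputs a formula. Given $x$, let $m$ be a polynomial bound on the lengths of the formulas $f(x,y)$ with $|y|\leq p(|x|)$. A \emph{program} consists of lines $q_i:=I_i$ for $1\leq i\leq m$. Each instruction $I_i$ is one of the variables $p_1,\dots,p_m$, or $\bot$, or one of $\neg q_j$, $q_j\wedge q_k$, $\Box q_j$ with $j,k<i$. Each line denotes a formula in the $p_j$. In polynomial time we can turn $f(x,y)$ into a program whose last line is equivalent to it, up to renaming of variables.

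Take a variable $z_{i,I}$ for every line number $i$ and possible instruction $I$. The Cook--Levin construction gives a propositional formula $\beta_x$, in these and further fresh variables, whose satisfying assignments select exactly the programs of the formulas $f(x,y)$. Consider
$$\beta_x\wedge q_m\wedge\bigwedge_{i,I}\Big(z_{i,I}\rightarrow\bigwedge_{d=0}^m\Box^d(q_i\leftrightarrow I)\Big).$$
If some $f(x,y)$ is satisfiable on a frame, then so is this formula: select its program, and interpret $q_i$ as line $i$. Conversely, suppose that the formula holds at a world $r$. The assignment at $r$ selects the program of some $f(x,y)$. By induction on $i$, the variable $q_i$ agrees with line $i$ at all worlds within $m-i$ steps of $r$. Hence $f(x,y)$ is satisfiable on the same frame.\qed
\end{proof}

\subsection{Arbitrary first-order sentences}\label{sect:arbitrary}

We use the following theorem of Craig and Vaught~\cite{CV58}. Let $T$ be a recursively enumerable set of first-order sentences with equality, in a finite relational signature, all of whose models are infinite. Then there is a single sentence, in a larger finite relational signature, such that the reducts of its models are exactly the models of $T$.

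The next lemma completes the proof of Theorem~\ref{theorem:elementary}.

\begin{lemma}
For every nontrivial $S\in\CORE$ there is a sentence $\hvarphi$ over the frame language with $S\redp\sat\hvarphi$ and $\sat\hvarphi\rednp S$.
\end{lemma}

\begin{proof}
A frame \emph{spells} a binary word $u_1\cdots u_m$ if it has a path $x_1R\cdots Rx_m$ without dead ends such that $x_i$ sees a dead end exactly if $u_i=1$. The \emph{code} of a word $w=w_1\cdots w_n$ is $110w_10w_20\cdots w_n011$. Let $T$ say the following:
\begin{itemize}
\item There are infinitely many worlds, and all are irreflexive. Each sees at most one dead end and at most one world that is not a dead end.
\item The frame spells no two different codes, and no code of a word outside $S$.
\end{itemize}
This set of sentences is recursively enumerable. Let $\hat\sigma$ be the sentence provided by~\cite{CV58}, and let $k$ bound the arities of its relations. Number the sets of its additional relation symbols $1,\dots,m$.

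A \emph{pointer} to a tuple $(a_1,\dots,a_k)$ of irreflexive worlds consists of distinct reflexive worlds $t_1,\dots,t_k$ whose incident edges are exactly the loops, the edges $t_iRt_{i+1}$, and the edges $t_iRa_i$. Let $\hvarphi$ say that every reflexive world belongs to a pointer, that every $k$-tuple of irreflexive worlds has between $1$ and $m$ pointers, and that the irreflexive worlds satisfy $\hat\sigma$. Here an additional relation $P$ is taken to hold of $(a_1,\dots,a_j)$ if the number of pointers to $(a_1,\dots,a_j,a_j,\dots,a_j)$ is the number of a set containing $P$.

The irreflexive parts of the $\hvarphi$-frames are exactly the models of $T$. The irreflexive part together with any one pointer is closed under successors. Hence $\psi\in\sat\hvarphi$ if and only if $\psi$ is satisfiable on a model of $T$ extended by a single pointer.

For the first reduction, let $u_1\cdots u_l$ be the code of $w$. Let $\chi_i$ be $\Diamond\Box\bot$ if $u_i=1$, and $\Diamond\top\wedge\neg\Diamond\Box\bot$ otherwise. Map $w$ to $p\wedge\Box\neg p\wedge\Path(\chi_1,\dots,\chi_l)$. This formula can hold only at an irreflexive world. In that case a model of $T$ spells the code, so $w\in S$. Conversely, let $w\in S$. Take an infinite path, and attach dead ends so that it spells the code followed by zeros. This is a model of $T$, because $11$ occurs only at the two ends of a code, and the formula is satisfiable on it.

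For the second reduction, let $n=|\psi|$, and let $\psi$ be satisfied on a model $V$ of $T$ with a pointer to $\bar a$. We may assume that the satisfying world is in the pointer or in $\bar a$. Keep only the at most $k(2n+1)$ worlds of $V$ within distance $n$ of $\bar a$. For each world at distance exactly $n$ that is not a dead end of $V$, replace its outgoing edges by one edge to a fresh infinite path. Add infinitely many isolated worlds, and make all variables false at the new worlds. The formula $\psi$ remains true. A code ends in $1$, so a path that spells a code in the new frame uses only worlds at distance less than $n$, and it spells the same code in $V$. Thus the new frame is again a model of $T$.

Such a model has a description of polynomial size. Given a description, we can check in polynomial time the first group of conditions of $T$ and the truth of $\psi$. We can also list the codes that are spelled, since from each world there is only one path to follow. If the checks succeed and only the code of $w$ is spelled, output $w$. If they succeed and no code is spelled, output a fixed member of $S$. Otherwise output a fixed non-member. This shows $\sat\hvarphi\rednp S$.\qed
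\end{proof}

\subsection{Universal sentences: A slow automaton}\label{sect:overview}

The proof above keeps its computation in worlds that modal formulas cannot reach. This is impossible with a universal sentence, since such worlds can be deleted. The modal formula itself has to force the existence of every world that the computation uses. We proceed as follows.

\begin{enumerate}
\item The models consist of chains rather than grids. What a modal formula can say about a chain can be checked in polynomial space.
\item The sentence forces the run of an automaton along a chain. Each position on the chain has a dead end as its \emph{name}. A head at position $p$ is represented by edges to the names of \emph{all} positions from $p$ on.
\item The set of subformulas that fail at some name from $p$ on shrinks as $p$ grows. A modal formula can therefore locate a head only relative to a few thresholds.
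\item The automaton is idle for long periods, and its heads trail far behind the current time. Late thresholds can then be moved to early idle periods. As a result, a formula learns only what happens in exponential time, and whether the automaton ever raises an alarm.
\end{enumerate}

An \emph{automaton} has finitely many states and heads $1,\dots,k$ on a read-only tape $\tau(1)\tau(2)\cdots$ over $\{0,1,\#\}$. Two of the states are called \emph{idle} and \emph{alarm}. Let $p_j(t)$ be the position of head $j$ at time $t\geq1$. At time $1$ the state is $q_0$ and all heads are at position $1$. A transition depends on the state, the letters under the heads, and the relation $\{(i,j)\mid p_i(t)\leq p_j(t)\}$. It determines the next state and a set of heads that move one position to the right. The transition function is total, so runs are infinite, and $p_j(t)\leq t$. The run \emph{on input $w$} is the run on the tape $w\#\#\cdots$.

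\begin{lemma}\label{lemma:automaton}
For every $A\in\CORE$ there are an automaton and an integer $C\geq2$ such that the following holds for the run on every input $w$ and all $t\geq2^{C(|w|+1)}$:
\begin{enumerate}
\item The state alarm never occurs if and only if $w\in A$.
\item $t/C\leq p_j(t)\leq t-t/C$ for every head $j$.
\item The interval $[t,Ct]$ contains $t$ consecutive times at which the state is idle.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a deterministic counter machine $Z$ that, started on the number with binary representation $1w$, halts if and only if $w\notin A$~\cite{Min67}. The automaton represents a counter as the distance between two heads. It increments by moving the leading head, decrements by moving the trailing head, and tests for zero by comparing the two. With one more head it reads $w$ and computes the initial counter value for $Z$. It sets two further counters to $g=1$ and $h=0$. Let $t_0$ be the time at which this is finished. The automaton then repeats the following \emph{round} forever:
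\begin{itemize}
\item Simulate one instruction of $Z$. If $Z$ has halted, visit alarm instead.
\item While $g>0$: decrement $g$, increment $h$ twice, make one transition that moves all heads, and make one that moves none.
\item In the state idle, transfer $h$ to $g$, one unit per transition.
\end{itemize}
Claim 1 is clear. Round $i\geq0$ begins with $g=2^i$. For a suitable constant $\kappa$, we have $t_0\leq2^{\kappa(|w|+1)}$, and round $i$ takes between $2^i$ and $\kappa2^i$ transitions. Hence it lies within the interval $[2^i,t_0+\kappa2^{i+1}]$. During round $i$, each head moves at least $2^i$ times and rests at least $2^i$ times.

Put $C=8\kappa$, so that $t\geq2t_0$ and $t>4\kappa$. If $t$ lies in round $i$, then $\kappa2^{i+1}\geq t/2$. Thus $i\geq1$ and $2^{i-1}\geq t/C$, and round $i-1$ gives claim 2. For claim 3, take the last part of the round $i$ with $t\leq2^i<2t$.\qed
\end{proof}

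From now on we fix $A$, this automaton, and $C$. We treat heads and states alike. The \emph{registers} $1,\dots,K$ are the $k$ heads, followed by the states other than idle. For $t\geq1$, the value of register $j$ is
$$\rho_j(t)=\begin{cases}p_j(t)&\text{if $j$ is a head,}\\ t&\text{if $j$ is the state at time $t$,}\\ t+1&\text{otherwise.}\end{cases}$$
We put $\rho_j(0)=1$. Thus always $\rho_j(t)\leq t+1$.

\subsection{Expressing the run: Universal first-order aspects}

As in~\cite{HS11}, $x\sim y$ stands for $xRy\wedge yRx$. We write $x\prec y$ for $xRx\wedge yRy\wedge xRy\wedge\neg yRx$. A \emph{leaf of} $x$ is an irreflexive successor of $x$. A \emph{source} is an irreflexive world that has a successor. A \emph{start world} is a world that has a leaf and is seen by a source. The first four conditions fix the shape of the frames.

\begin{description}
\item[(F1)] If $x\sim y$, then $x$ and $y$ have the same successors and the same predecessors.
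\item[(F2)] If $xRy$ and $yRz$, then $yRy$.
\item[(F3)] If $x\prec y$ and $x\prec y'$, then $y\sim y'$.
\item[(F4)] If $x$ and $y$ are start worlds, then $x\sim y$.
\end{description}

By (F1), $\sim$ is an equivalence relation on the reflexive worlds. We call its classes \emph{clusters}. By (F2), leaves are dead ends. Every cluster $D_0$ begins a \emph{chain} $(D_i,L_i)_{i\geq0}$, where $L_i$ is the set of leaves of the worlds in $D_i$, and $D_{i+1}$ is the set of their $\prec$-successors. By (F1) and (F3), each $D_i$ is a cluster or empty, and
\begin{equation}\label{eq:chain}
R(x)=D_i\cup D_{i+1}\cup L_i\qquad\text{for all }x\in D_i.
\end{equation}

One time step of the automaton will take $c=2K+6$ clusters. Position $0$ holds the name, position $1$ marks the step as part of the run, and position $2$ receives an edge from the source. The positions $\pos(0)=3$, $\pos(1)=4$, and $\pos(\#)=5$ indicate the tape letter. Position $2j+4$ stores register $j$.

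\begin{definition}
A \emph{block with letter $a$} is a tuple $X=(x_0,\dots,x_{c-1},y,z)$ such that $x_0\prec\dots\prec x_{c-1}$, the world $y$ is a leaf of $x_0$, and $z$ is a leaf of $x_{\pos(a)}$. We call $y$ the \emph{name} of $X$. The block is \emph{initial} if $x_0$ is a start world, and it is a \emph{cell} if $x_1Ry$. A block $X'$ \emph{follows} $X$ if $x_{c-1}\prec x_0'$. We write $XE_jX'$ if $x_{2j+4}$ sees the name of $X'$.
\end{definition}

For a state $q$, let $\Conf_q(X;Y_1^-,Y_1;\dots;Y_k^-,Y_k)$ say the following:
\begin{itemize}
\item All arguments are cells, and $XE_1X$.
\item For each head $j$, the cell $Y_j$ follows $Y_j^-$, and $XE_jY_j$ holds but $XE_jY_j^-$ does not.
\item For each register $j$ that is a state, $XE_jX$ holds if and only if $j=q$.
\end{itemize}
The remaining conditions range over all blocks and all registers $j$.

\begin{description}
\item[(C1)] Initial blocks are cells.
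\item[(C2)] If $X'$ follows a cell $X$, then $X'$ is a cell and $XE_jX'$. If moreover $X$ has letter $\#$, then so does $X'$.
\item[(C3)] In a cell with letter $a$, neither $x_2$ nor any $x_{\pos(b)}$ with $b\neq a$ has a leaf. If $a=\#$, then every source sees $x_2$.
\item[(C4)] If $X$ and $Y$ are cells, $XE_jY$, and $Y'$ follows $Y$, then $XE_jY'$.
\item[(C5)] If $X'$ follows an initial block $X$, then $\Conf_{q_0}(X';X,X';\dots;X,X')$.
\item[(C6)] Suppose that $\Conf_q(X;Y_1^-,Y_1;\dots;Y_k^-,Y_k)$, that $X'$ follows $X$, and that $Y_i^+$ follows $Y_i$ for each head $i$. Take the transition for the state $q$, the letters of the $Y_i$, and the relation $\{(i,i')\mid XE_iY_{i'}\}$. Let $q'$ be its next state. Then $\Conf_{q'}(X';\dots)$ holds with the pair $Y_i,Y_i^+$ for each head $i$ that moves, and the pair $Y_i^-,Y_i$ for each head $i$ that rests.
\item[(C7)] No cell $X$ satisfies $XE_{\mathrm{alarm}}X$.
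\end{description}

\begin{definition}
Let $\hvarphi_A$ be the conjunction of (F1)--(F4) and (C1)--(C7).
\end{definition}

Quantification over blocks is a finite conjunction, over the letters, of universal quantifications over tuples. For fixed letters, the notions of block, cell, following, $E_j$, and $\Conf_q$ are quantifier-free. The existential notions ``source,'' ``start world,'' ``initial,'' and ``has a leaf'' occur only negatively. Hence $\hvarphi_A$ is a universal sentence over the basic frame language. It is obtained effectively from an enumerator of the complement of $A$.

We now describe the edges that $\hvarphi_A$ forces. \emph{Segment} $t$ of a chain consists of the indices $ct,\dots,ct+c-1$. It is \emph{full} if $D_{ct+c-1}$, $L_{ct}$, and at least one $L_{ct+\pos(a)}$ are nonempty. The \emph{length} $\ell\leq\infty$ of the chain is the number of the first segment that is not full. The chain is \emph{well-formed} if for all $t<\ell$:
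\begin{itemize}
\item $L_{ct+\pos(a)}\neq\emptyset$ for exactly one letter $a$, which we call $\tau(t)$,
\item $L_{ct+2}=\emptyset$, and
\item if $\tau(t)=\#$ and $t+1<\ell$, then $\tau(t+1)=\#$.
\end{itemize}
For a well-formed chain we put $\tau(t)=\#$ for $t\geq\ell$, and $\rho_j$ refers to the run on $\tau(1)\tau(2)\cdots$. The chain is \emph{safe} if alarm occurs at no time $t<\ell$. Its \emph{required edges} are the following, for all $s,t<\ell$ and all registers $j$:
\begin{description}
\item[(E1)] all edges from $D_{ct+1}$ to $L_{ct}$,
\item[(E2)] all edges from the sources to $D_{ct+2}$, if $\tau(t)=\#$,
\item[(E3)] all edges from $D_{ct+2j+4}$ to $L_{cs}$, if $s\geq\rho_j(t)$.
\end{description}

\begin{lemma}\label{lemma:forced}
In a $\hvarphi_A$-frame, the chain that begins with the cluster of a start world is well-formed and safe, and all its required edges are present.
\end{lemma}

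\begin{proof}
For each $t<\ell$, choose an arbitrary block $X_t$ in segment $t$. Then $X_0$ is initial and $X_{t+1}$ follows $X_t$. By (C1) and (C2), all $X_t$ are cells. Now (C2) and (C3) show that the chain is well-formed. Since the choice of blocks was arbitrary, we also obtain (E1) and (E2).

We claim that for $1\leq t<\ell$, if $q$ is the state at time $t$, then
$$\Conf_q(X_t;X_{p_1(t)-1},X_{p_1(t)};\dots;X_{p_k(t)-1},X_{p_k(t)}).$$
For $t=1$ this is (C5). Suppose that it holds for $t$. By (C4), for each head $i$ the set $\{s<\ell\mid X_tE_iX_s\}$ is upward closed. It contains $p_i(t)$ but not $p_i(t)-1$, so it consists of the $s\geq p_i(t)$. The relation used in (C6) is therefore the true order of the heads. If $t+1<\ell$, then all $X_{p_i(t)+1}$ exist, and (C6) gives the claim for $t+1$.

This proves (E3) for the heads when $t\geq1$, and for the states when $s=t$. In the remaining cases $s>t$, and (C2) and (C4) apply. Safety follows from the claim and (C7).\qed
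\end{proof}

Conversely, no further edges are needed. A \emph{free chain} consists of pairwise disjoint sets $D_i$ and $L_i$ with exactly the edges given by~(\ref{eq:chain}), where $D_i=\emptyset$ implies $L_i=D_{i+1}=\emptyset$. It may be empty.

\begin{definition}
A \emph{standard frame} is built from a root $r$, some dead ends, a \emph{main chain}, and some \emph{side chains}, all disjoint. The chains are free. The main chain is well-formed and safe, and each side chain has $L_0=\emptyset$. The root sees the given dead ends and the set $D_0$ of every chain. Finally, the required edges of the main chain are added.
\end{definition}

\begin{lemma}\label{lemma:standard}
Standard frames and free chains satisfy $\hvarphi_A$.
\end{lemma}

\begin{proof}
Conditions (F1)--(F3) are immediate. A free chain has no source and no cell, so it satisfies the others vacuously. In a standard frame the only possible source is $r$. Of the clusters that it sees, only $D_0$ of the main chain can have leaves. This gives (F4).

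The name of a cell is seen by two consecutive clusters. A leaf that is seen by more than one cluster lies in a set $L_{ct}$ of the main chain with $t<\ell$. It is seen by $D_{ct}$, by $D_{ct+1}$, and otherwise only by clusters at the positions $6,8,\dots,c-2$ of their segments. So the cells are exactly the blocks that occupy a segment $t<\ell$ of the main chain.

No added edge leaves one of the positions $0,2,3,4,5$. Hence a cell in segment $t$ has letter $\tau(t)$, and a block that is initial or follows a cell occupies a full segment and is a cell. For cells $X$ and $Y$ in segments $t$ and $s$, we have $XE_jY$ if and only if $s\geq\rho_j(t)$. Together with well-formedness and (E2), this gives (C1)--(C4). It also shows that $\Conf_q(X;Y_1^-,Y_1;\dots)$ holds for cells exactly if $X$ is in a segment $t\geq1$, the state at time $t$ is $q$, and each pair $Y_i^-,Y_i$ is in the segments $p_i(t)-1$ and $p_i(t)$. This gives (C5) and (C6). Safety gives (C7).\qed
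\end{proof}

\subsection{Expressing the run: Modal aspects}

We now prove the first part of Theorem~\ref{theorem:technical}.

\begin{lemma}\label{lemma:lower}
$A\redp\sat{\hvarphi_A}$.
\end{lemma}

\begin{proof}
Take variables $u,d_0,\dots,d_{c-1}$, with indices modulo $c$. For a letter $a$, let $\theta_i^a$ be $d_i\wedge\Box\neg d_{i-1}\wedge\Diamond\top$, with the additional conjunct $\Diamond\Box\bot$ if $i\in\{0,\pos(a)\}$. Let $\Theta^a$ be the sequence $\theta_0^a,\dots,\theta^a_{c-1}$. We map $w=w_1\cdots w_m$ to
\begin{align*}
\psi_w={}&u\wedge\Box\neg u\wedge\Diamond\Path(\Theta^0,\Theta^{w_1},\dots,\Theta^{w_m},\Theta^\#)\\
&\wedge\Box\big(d_2\rightarrow\Path(\theta_2^\#,\dots,\theta^\#_{c-1},\Theta^\#)\big).
\end{align*}

Let $w\in A$. Take an infinite free chain with singleton clusters and letters $\tau(0)\tau(1)\cdots=0w\#\#\cdots$, with leaves exactly at the positions $0$ and $\pos(\tau(t))$ of each segment $t$. It is safe, so it is the main chain of a standard frame with no side chains. Make $u$ true only at the root, and $d_i$ true only in the clusters whose index is $i$ modulo $c$. Then $\psi_w$ holds at the root.

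Conversely, let $\psi_w$ hold at a world $r$ of a $\hvarphi_A$-model. Then $r$ is a source. The worlds that witness a $\Path$ formula have predecessors and successors, so they are reflexive by (F2). Consecutive ones are related by $\prec$, since the first satisfies some $d_i$ and the second satisfies $\Box\neg d_i$. Thus the first $\Path$ formula yields a start world whose chain has full segments $0,\dots,m+1$. Lemma~\ref{lemma:forced} applies to this chain, and the letters of these segments are $0w\#$.

Suppose that $t<\ell$, that $\tau(t)=\#$, and that $D_{ct+2}$ contains a world satisfying $d_2$. This is the case for $t=m+1$. By (E2), $r$ sees that world, and the second $\Path$ formula yields the same three properties for $t+1$. Hence $\ell=\infty$. Since the chain is safe, $w\in A$.\qed
\end{proof}

\subsection{Abstractions of models}

For the upper bound, fix a modal formula $\psi$ of length $n$. Let $\Gamma$ consist of $\Box\bot$, $\Box\neg\psi$, and the subformulas of $\psi$ of the form $\Box\chi$. Put $\gamma=|\Gamma|\leq n+2$. The \emph{profile} of a set $D$ of worlds in a model is
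$$\pr(D)=\{\Box\chi\in\Gamma\mid\chi\text{ is false at some world of }D\}.$$
The profile of a union is the union of the profiles. Because of $\Box\bot$, only the empty set has the empty profile. The formula $\psi$ holds somewhere in $D$ if and only if $\Box\neg\psi\in\pr(D)$.

For an assignment $\nu$ and $P\subseteq\Gamma$, let $\out(\nu,P)$ be the set of those $\Box\chi\in\Gamma$ for which $\chi$ evaluates to false if the variables take their values from $\nu$, and the false members of $\Gamma$ are exactly those in $P$. If $x$ has the assignment $\nu$, then $\pr(\{x\})=\out(\nu,\pr(R(x)))$. We write $P\leadsto Q$ if $Q$ is a union of zero or more sets $\out(\nu,P)$. At most $\gamma$ sets are needed, so this relation is in \NP.

A \emph{thread} is a sequence $(Q_i,\Lambda_i)_{i\geq0}$ of pairs of subsets of $\Gamma$ such that for all $i$,
$$\emptyset\leadsto\Lambda_i,\qquad Q_i\cup Q_{i+1}\cup\Lambda_i\leadsto Q_i,\qquad Q_i=\emptyset\text{ implies }\Lambda_i=Q_{i+1}=\emptyset.$$
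By~(\ref{eq:chain}), the profiles $(\pr(D_i),\pr(L_i))$ of a chain form a thread. Length, letters, well-formedness, and safety of a chain depend only on which of its sets are empty. We use these notions for threads as well, with $Q_i$ and $\Lambda_i$ in place of $D_i$ and $L_i$. We write $H_j(t)$ for $\Lambda_{ct+2j+4}$.

\begin{definition}
A \emph{plan} consists of a set $P\subseteq\Gamma$, a well-formed thread of some length $\ell$, and sets $U_t\subseteq\Gamma$ for all finite $t\leq\ell$, such that the following holds for all $t<\ell$:
\begin{description}
\item[(P1)] $\Box\neg\psi\in\out(\nu,P)$ for some $\nu$. The set $P$ is the union of $Q_0$, a set $\Lambda$ with $\emptyset\leadsto\Lambda$, and some sets $Q$ such that $(Q,\emptyset)$ begins a thread.
\item[(P2)] $\Lambda_{ct}\subseteq\Lambda_{ct+1}$. If $\tau(t)=\#$, then $Q_{ct+2}\subseteq P$.
\item[(P3)] $\Lambda_{ct}\cup U_{t+1}\subseteq U_t$. If $\ell$ is finite, then $U_\ell=\emptyset$.
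\item[(P4)] $U_{\rho_j(t)}\subseteq H_j(t)$ for every register $j$.
\end{description}
The requirements that do not mention $t$ apply also if $\ell=0$. The plan is finite, infinite, or safe according to the length and safety of its thread. It has \emph{input} $w\in\{0,1\}^*$ if $\tau(1)\tau(2)\cdots=w\#\#\cdots$.
\end{definition}

\begin{lemma}\label{lemma:plans}
$\psi\in\sat{\hvarphi_A}$ if and only if there is a thread with $\Box\neg\psi\in Q_0$, or a safe plan with an input $w$ such that $|w|<n$.
\end{lemma}

\begin{proof}
We first prove the equivalence without the condition on the input.

Let $\psi$ hold at a world $r$ of a $\hvarphi_A$-model. If $r$ is reflexive, the chain of its cluster gives the desired thread. Otherwise put $P=\pr(R(r))$. The set $R(r)$ is a union of leaves and clusters. By (F4), at most one of these clusters has a leaf. Take the thread of its chain, or the empty thread if there is no such cluster. Then (P1) holds. Put $U_t=\bigcup_{t\leq s<\ell}\Lambda_{cs}$, which gives (P3). By Lemma~\ref{lemma:forced}, the thread is well-formed and safe, (P2) follows from (E1) and (E2), and (P4) follows from (E3).

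For the converse we use the following observation. Suppose that each world $x$ of a model has an assignment $\nu_x$ and a \emph{declared} set $P_x\subseteq\Gamma$, and that
\begin{equation}\label{eq:declared}
P_x=\bigcup_{y\in R(x)}\out(\nu_y,P_y)\qquad\text{for all }x.
\end{equation}
Then, by induction on formulas, $P_x$ is the set of members of $\Gamma$ that are false at $x$.

Given a thread, form a free chain as follows. The worlds in $L_i$ are declared $\emptyset$ and carry assignments that witness $\emptyset\leadsto\Lambda_i$. The worlds in $D_i$ are declared $Q_i\cup Q_{i+1}\cup\Lambda_i$ and carry assignments that witness $Q_i\cup Q_{i+1}\cup\Lambda_i\leadsto Q_i$. Then~(\ref{eq:declared}) holds, so the profiles of the chain form the given thread. By Lemma~\ref{lemma:standard}, this settles the case $\Box\neg\psi\in Q_0$.

Given a safe plan, realize its thread as the main chain and the threads from (P1) as the side chains of a standard frame. Give the root dead ends that witness $\emptyset\leadsto\Lambda$, the assignment $\nu$, and the declared set $P$. By (P1), equation~(\ref{eq:declared}) holds before the required edges are added. These edges enlarge none of the unions. For (E1) and (E2) this is (P2). For (E3), we have $\Lambda_{cs}\subseteq U_s\subseteq U_{\rho_j(t)}\subseteq H_j(t)$. So $\psi$ holds at the root, and the frame satisfies $\hvarphi_A$ by Lemma~\ref{lemma:standard}.

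It remains to bound the input. Suppose that a safe plan has $\tau(n)\neq\#$. In the model just built, delete the clusters $D_i$ of the main chain with $i\geq cn$, and keep all leaves. The frame still satisfies $\hvarphi_A$. The remaining successors of the root are its own dead ends and the first clusters of the chains. By (P1), their profiles had the union $P$. No deleted world is within $n$ steps of any of them, so the subformulas of $\psi$ keep their truth values there. Hence $\psi$ still holds at the root. The safe plan that the first part of the proof extracts from this model has $\ell\leq n$, and thus an input of length less than $n$.\qed
\end{proof}

\subsection{Hiding the run}

A time $t<\ell$ is a \emph{drop} of a plan if $U_{t+1}\neq U_t$. There are at most $\gamma$ drops. If $0<\ell<\infty$, then $\ell-1$ is a drop, because $\Lambda_{c(\ell-1)}\neq\emptyset$. The drops are the thresholds mentioned in Section~\ref{sect:overview}. The next lemma is the central step of the proof.

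\begin{lemma}\label{lemma:short}
There is an integer $e\geq C$, depending only on the automaton, with the following property. If there is a plan with input $w$, where $|w|<n$, then there is a plan with input $w$ all of whose drops are less than $2^{en}$. The new plan is infinite if and only if the given one is.
\end{lemma}

\begin{proof}
The \emph{label} $v_t$ consists of segment $t$ of the thread and the set $U_t$. There are at most $N=2^{(2c+1)\gamma}$ labels. For $s<\ell$, \emph{step $s$} is the edge from $v_s$ to $v_{s+1}$. Put
$$\Delta=(\gamma+1)(N+1),\qquad b_0=\max(2^{Cn},C\Delta).$$
We will build a new walk from these steps. It begins with the steps $0,\dots,b_0-1$ and afterwards uses only steps $s\geq b_0$, all of which have the letter $\#$. If $\ell$ is finite, the walk ends in $v_\ell$, and we append the rest of the old thread. Any such walk gives a well-formed thread with input $w$ and satisfies (P1)--(P3), since these conditions concern only the first label, the last label, and single steps. The run of the automaton is unchanged. Only (P4) needs care.

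\smallskip\noindent\emph{Dividing the old plan.}
A \emph{gap} is a maximal drop-free subinterval of $[b_0,\ell)$ that has more than $N$ elements. If there is no gap, then $\ell\leq b_0+\Delta$, and we keep the plan. Otherwise let $[a_1,b_1),\dots,[a_m,b_m)$ be the gaps in increasing order. We have $m\leq\gamma+1$, and $b_m=\infty$ if $\ell=\infty$. In each gap choose $a_i\leq\alpha_i<\beta_i\leq a_i+N$ with $v_{\alpha_i}=v_{\beta_i}$. If $\ell$ is finite, put $\beta_{m+1}=\ell$. At most $\gamma(N+1)$ times in $[b_0,\ell)$ lie outside the gaps, so
$$\beta_1<b_0+\Delta\qquad\text{and}\qquad\beta_{i+1}<b_i+\Delta.$$
Let $W_i$ be the value of $U$ on gap $i$. If $b_i$ is finite, then also $U_{b_i}=W_i$.

\smallskip\noindent\emph{The new walk.}
It starts with the steps $0,\dots,\beta_1-1$. Then, for $i=1,\dots,m$, it continues with three pieces:
\begin{itemize}
\item \emph{loop $i$}: some number of repetitions of the steps $\alpha_i,\dots,\beta_i-1$;
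\item \emph{bridge $i$}: a path from $v_{\beta_i}$ to $v_{b_i}$ of fewer than $N$ steps, all taken from gap $i$;
\item \emph{burst $i$}: the steps $b_i,\dots,\beta_{i+1}-1$.
\end{itemize}
If $\ell=\infty$, loop $m$ is repeated forever, and there is no bridge or burst $m$.

Let $\beta_i'$ and $b_i'$ be the new times at which loop $i$ and burst $i$ begin. Thus $\beta'_1=\beta_1\geq b_0$. We choose the numbers of repetitions in order. Apply part 3 of Lemma~\ref{lemma:automaton} to $T=C\beta_i'+N$, which is at least $\Delta+N$. We obtain $T$ consecutive idle times in $[T,CT]$. With no repetition we would have $b_i'<T$, and each repetition adds between $1$ and $N$. So we can place $b_i'$ among the first $N$ of these idle times. Then:
\begin{description}
\item[(a)] the automaton is idle throughout burst $i$;
\item[(b)] bridge $i$ begins no earlier than at time $C\beta_i'$;
\item[(c)] burst $i$ ends by time $CT\leq2C^2\beta_i'$.
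\end{description}
All new drops lie before $\beta_1$ or in bursts. By (c), they are less than $(2C^2)^{\gamma+1}(b_0+\Delta)$, which is at most $2^{en}$ for a suitable constant $e$.

\smallskip\noindent\emph{Verifying (P4).}
Let $U'$ be the new sequence of sets, and suppose that step $s$ is used at the new time $t$. We must show
$$U'_{\rho_j(t)}\subseteq H_j(s).$$
For $t<\beta_1$ nothing has changed, so let $t\geq\beta_1$. In the old plan, $\rho_j(s)\leq s+1$ gives
\begin{equation}\label{eq:weak}
U_{s+1}\subseteq H_j(s).
\end{equation}

Let $j$ be a state. If $t$ is not a drop, then $U'_t=U'_{t+1}$. If it is, then $\rho_j(t)=t+1$ by (a). In both cases $U'_{\rho_j(t)}=U'_{t+1}=U_{s+1}$, and~(\ref{eq:weak}) applies.

Now let $j$ be a head. If $t$ lies in loop $1$, then $s<\beta_1\leq t$. Heads move only to the right, so
$$U'_{p_j(t)}\subseteq U'_{p_j(s)}=U_{p_j(s)}\subseteq H_j(s).$$
Otherwise $t$ lies in bridge $i$, in burst $i$, or in loop $i+1$, for some $i$. By (b) and part 2 of Lemma~\ref{lemma:automaton}, we have $p_j(t)\geq t/C\geq\beta_i'$. Hence $U'_{p_j(t)}\subseteq U'_{\beta_i'}=W_i$, and it suffices to show $W_i\subseteq H_j(s)$. In bridge $i$ this is~(\ref{eq:weak}). In burst $i$ and in loop $i+1$ we have $C\Delta\leq s<b_i+\Delta$. The other inequality in part 2 of Lemma~\ref{lemma:automaton} then gives
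$$p_j(s)\leq s-s/C\leq s-\Delta<b_i.$$
Therefore $W_i=U_{b_i}\subseteq U_{p_j(s)}\subseteq H_j(s)$.\qed
\end{proof}

\subsection{The upper bound}

We can now complete the proofs of the two remaining theorems.

\begin{proof}[of Theorem~\ref{theorem:technical}]
Part 1 is Lemma~\ref{lemma:lower}. Let $B_0$ be the set of formulas $\psi$ that have a thread with $\Box\neg\psi\in Q_0$, or a finite safe plan with an input of length less than $n=|\psi|$. Let $B$ be the set of pairs $(\psi,w)$ such that $|w|<n$ and $\psi$ has an infinite plan, safe or not, with input $w$. An infinite plan with input $w$ is safe if and only if $w\in A$. So part 2 follows from Lemma~\ref{lemma:plans}. It remains to decide $B_0$ and $B$ in polynomial space. By Savitch's theorem, we may use nondeterminism.

Threads are the infinite paths in a graph with $4^\gamma$ vertices whose edge relation is in \NP. Hence we can test in polynomial space whether a given pair begins a thread. This takes care of the first alternative in the definition of $B_0$, and of (P1).

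By Lemma~\ref{lemma:short}, we need only consider plans whose drops are less than $2^{en}$. This is also true for finite safe plans. If such a plan has length greater than $2^{en}$, the lemma gives a shorter plan with the same input, and this plan is again safe.

The algorithm guesses $P$ and, in the case of $B_0$, the input $w$ and the length $\ell\leq2^{en}$. It guesses the sequence $U$ as a list of its at most $\gamma$ drops, written in binary, and the values between them. It then guesses the thread one segment at a time, and simulates the automaton on $w$ alongside. The time and the head positions are stored in binary. The thread conditions, the letters, well-formedness, and (P2)--(P4) can be checked along the way.

For $B_0$, the algorithm also checks that there is no alarm before time $\ell$, that segment $\ell$ is the first one that is not full, and that the thread can be continued from there.

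For $B$, let $t^*=C2^{en}$, and let $N$ be the bound on the number of labels from the previous proof. The algorithm checks the conditions at all times up to $t^*+N$, with all segments full. For $t\geq t^*$, the letter must be $\#$, and Lemma~\ref{lemma:automaton} gives $\rho_j(t)\geq2^{en}$ for all registers. So $U_{\rho_j(t)}$ is the final value of $U$, and the conditions on consecutive labels no longer depend on $t$. Some label repeats between the times $t^*$ and $t^*+N$. Repeating the part in between forever gives an infinite plan.

All stored numbers have $O(n)$ bits, so both algorithms use polynomial space.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:universal}]
The implication from 1 to 2 was shown in Section~\ref{sect:closure}. For the converse, apply Theorem~\ref{theorem:technical} with $A=S$. Then $S\redp\sat{\hvarphi_S}$. Fix $w_0\in S$, and let $g$ be a polynomial-time reduction from the \PSPACE\ set $B\cup(B_0\times\{w_0\})$ to \QBF, with $B$ and $B_0$ as in the previous proof. Then $\psi\in\sat{\hvarphi_S}$ if and only if
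$$(w,g(\psi,w))\in S\times\QBF\quad\text{for some $w$ with }|w|\leq|\psi|+|w_0|.$$
Since $S$ absorbs \PSPACE, this gives $\sat{\hvarphi_S}\rednp S$. Since $S$ is \NP-closed, we conclude that $\sat{\hvarphi_S}\redp S$.\qed
\end{proof}

\end{document}
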